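# A Sublinear-Time 2-Approximation for the $k$-Center Problem with Sorted Adjacency Lists

Claude

*Autonomous unpublished manuscript*

Hochbaum and Shmoys gave a 2-approximation algorithm for the $k$-center problem with triangle inequality. It works on adjacency lists sorted by weight and takes $O(n^2\log n)$ time on $n$ vertices. Farthest-first traversal lowers this to $O(nk)$. We show that if the sorted lists are supplied as arrays, a 2-approximate solution can be found in $O(n\log n\log^2 k)$ time, with failure probability at most $n^{-2}$. This is about the square root of the input size, and for $3\le k\le n/5$ it is optimal up to logarithmic factors. If the sorted lists can only be read from the front, $O(n^{3/2})$ time suffices, without randomization.

The algorithm sets aside a shrinking part of its budget as a reserve of centers, and never searches for the optimal radius. The method also applies, with no sorting assumption, to the shortest-path metric of a connected undirected graph with $m$ edges. There it always finds a 2-approximate solution, in expected time $O((m+n\log n)\log n\log k)$.

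## 1. Introduction

Let $V$ be the vertex set of a complete graph, with $|V|=n$. The edges carry nonnegative weights $d(u,v)$ that obey the triangle inequality, and $d(v,v)=0$. For $S\subseteq V$ put $d(v,S)=\min_{s\in S}d(v,s)$, and call $\max_v d(v,S)$ the *radius* of $S$. The $k$-center problem asks for a set of at most $k$ vertices of least radius. We write $R$ for that least radius, and assume $2\le k<n$. A set of at most $k$ vertices is *$\delta$-approximate* if its radius is at most $\delta R$.

Hochbaum and Shmoys [HS] find a 2-approximate set in $O(|E|\log|E|)=O(n^2\log n)$ time. Every fixed ratio below 2 is NP-hard [HN], so what can be improved in general is the running time. The farthest-first traversal of Gonzalez [G] and of Dyer and Frieze [DF] attains ratio 2 in $O(nk)$ time. An algorithm that can only look up individual weights needs $\Omega(nk)$ lookups [BE].

The algorithm of [HS] is stated for a richer input, in which each vertex lists the others in order of weight. In [HS] this is a convenience, since sorting fits within the time bound. We show that when the lists are given, almost none of the input has to be read.

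* If the sorted lists are arrays, a 2-approximate set can be found with probability at least $1-n^{-2}$ in $O(n\log n\log^2k)$ time. A number between $R$ and $2R$ is found deterministically in the same time (Theorem 1).
* If the sorted lists can only be read from the front, a 2-approximate set can be found deterministically in $O(n^{3/2})$ time (Theorem 2).
* For $3\le k\le n/5$, any fixed ratio requires $\Omega(n)$ accesses to the input, even with arrays and randomization (Theorem 4).

In terms of $|E|$, the two upper bounds are $O(|E|^{1/2}\log^3|E|)$ and $O(|E|^{3/4})$. They do not include the time to build the lists, and by [BE] they cannot. To our knowledge the best earlier bound for this input was $O(nk)$, which is quadratic for large $k$. Sorted lists also appear in the work of Burkhardt et al. [BC], who obtain ratio 2 while inspecting $O(k^2)$ weights. They do not charge for reading the lists.

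Much of the later work concerns the case where $d$ is the shortest-path metric of a graph with $m$ edges. Thorup [T] gave a randomized 2-approximation algorithm whose time is $m$ times logarithmic factors. Abboud, Cohen-Addad, Lee and Manurangsi [AC] saved a logarithmic factor, and obtained ratio $2+\varepsilon$ in $O((m+n\log n)\log n\log(n/\varepsilon))$ time. Approximate versions of farthest-first traversal also give ratio $2+\varepsilon$ in near-linear time, with randomization [EHS] or without [FN]. Our algorithm has ratio exactly 2 in this setting, and its expected time is $O((m+n\log n)\log n\log k)$, whatever the size of the weights (Theorem 3).

Our approach is as follows. Farthest-first traversal is slow because each new center has to be compared with every vertex. Suppose that $g$ of the $k$ centers are placed at random. They serve every vertex that has many vertices near it. The worst-served vertex therefore lies in a sparse region, and making it a center costs little. The random centers contribute nothing to the lower bound on $R$, so we withdraw them in stages as the traversal uses up the budget. Withdrawing them may make the solution worse, but we prove that the best solution met along the way is 2-approximate.

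Two ingredients are borrowed. The selection rule modifies that of [G] and [DF]. The use of a small set that meets every large neighborhood is standard in shortest-path algorithms; see [AM] and [TZ].

We use open balls throughout:
$$B(v,t)=\{u\in V\mid d(u,v)<t\}.$$
The list of $v$ has $n$ entries and starts with $v$ itself. An entry holds a vertex and its distance from $v$, and ties may be in any order. Arithmetic operations, comparisons, and drawing a random index take unit time. We set $d(v,\emptyset)=\infty$.

## 2. Separated sets and reserves

Call a set *$\rho$-separated* if any two of its vertices are at distance at least $\rho$. Such sets take the place of the strong stable sets of [HS], and give the familiar lower bound.

**Lemma 1.** *If some $\rho$-separated set has $k+1$ vertices, then $\rho\le 2R$.*

**Proof.** Two of the vertices are within distance $R$ of the same optimal center. ∎

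A *$g$-reserve* is a pair $(Z,b)$, where $Z$ is a set of at most $g$ vertices and $b$ maps $V$ to $[0,\infty]$. The reserve is *valid* if $d(v,Z)\le b(v)$ for all $v$. The *empty reserve* has $Z=\emptyset$ and $b\equiv\infty$, and is valid. We want valid reserves for which the balls $B(v,b(v))$ are small. The first way to obtain them is by sampling.

**Lemma 2.** *Give the vertices positive masses with total $M$. Let $Z$ consist of $g$ independent samples, each drawn with probability proportional to mass. Fix at most $n$ subsets of $V$, each of mass at least $3M(\ln n)/g$. With probability at least $1-n^{-2}$, the set $Z$ meets all of them.*

**Proof.** A set of mass $\lambda$ is missed with probability $(1-\lambda/M)^g\le e^{-\lambda g/M}\le n^{-3}$. Take the union bound. ∎

The second way is deterministic. It applies the greedy rule for hitting sets to longer and longer prefixes of fewer and fewer lists.

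**Lemma 3.** *Let $n\ge64$ and $\sqrt n\le g\le n$. Reading the sorted lists from the front, one can construct in $O(n^2/g+n\log n)$ time a valid $g$-reserve $(Z,b)$ with*
$$\sum_{v\in V}|B(v,b(v))|^2=O(n^3/g^2).$$

**Proof.** Put $\Gamma=\lceil 12n/g\rceil$ and $\ell_i=\min\{n,2^i\Gamma\}$. Start with $Z=\emptyset$ and $U_0=V$.

In phase $i=0,1,\dots$, read the first $\ell_i$ entries of the list of each $v\in U_i$. Repeatedly add to $Z$ a vertex that lies in the largest number of those prefixes not yet hit in this phase. Stop when at most $|U_i|/8$ prefixes remain unhit, and let $U_{i+1}$ be the set of their owners. For $v\in U_i\setminus U_{i+1}$, let $b(v)$ be the distance in entry $\ell_i$ of its list. Then
$$d(v,Z)\le b(v)\qquad\text{and}\qquad |B(v,b(v))|<\ell_i .$$
Since $|U_i|\le n/8^i$, no vertex remains after at most $1+\log_8 n$ phases.

By averaging, each vertex chosen in phase $i$ hits at least a fraction $\ell_i/n$ of the remaining prefixes. Hence $\lceil 3n/\ell_i\rceil$ choices complete the phase, and one choice does so if $\ell_i=n$. It follows that
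$$|Z|\le\sum_{i\ge0}\frac{3n}{2^i\Gamma}+1+\log_8n\le \frac g2+\frac{\sqrt n}{2}\le g .$$
The sum of squares is at most $\sum_i (n/8^i)(2^i\Gamma)^2\le 2n\Gamma^2$.

To carry out a phase, record for each vertex the prefixes that contain it, and keep the vertices in buckets according to how many of these are unhit. The counts only decrease, so the phase takes $O(n+|U_i|\ell_i)$ time. The total is $O(n\log n+n\Gamma)$. ∎

## 3. The algorithm

The algorithm repeatedly needs the largest of $n$ keys that change in batches. A tournament tree serves this purpose.

**Lemma 4.** *After $O(n)$ preprocessing, a largest of $n$ keys can be reported in constant time. For $1\le q\le n$, any batch of at most $q$ keys can be changed in $O(q\log(2n/q))$ time.*

**Proof.** Put the keys at the leaves of a balanced binary tree, and store at each node a leaf of largest key below it. After a batch, recompute the ancestors of the changed leaves one level at a time. The levels of depth at most $\log_2q$ contain $O(q)$ nodes in all. Each of the other $O(\log(2n/q))$ levels contains at most $q$ ancestors. ∎

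For $1\le j<k$, let $g(j)$ be the largest power of two that is at most $k-j$, and put $g(k)=0$. There are $O(\log k)$ distinct values, and each value $g\ge1$ is taken for at most $g$ consecutive indices $j$.

**Algorithm Reserve.**

INPUT: An instance of the $k$-center problem, and a $g$-reserve $(Z_g,b_g)$ for each value $g$ taken by $g(j)$. The 0-reserve is the empty one.

OUTPUT: A set of at most $k$ vertices, and a number $\rho$.

```
begin
  s[1] := any vertex
  for all v do a(v) := d(v, s[1])
  ρ := ∞
  for j := 1 to k do
    begin
      g := g(j)
      u := a vertex v maximizing the key min{a(v), b_g(v)}
      κ := min{a(u), b_g(u)}
      if κ < ρ then begin ρ := κ;  J := j end
      if ρ = 0 then leave the loop
      s[j+1] := u
      for all v in B(u, κ) do a(v) := min{a(v), d(u, v)}
    end
  output {s[1], ..., s[J]} ∪ Z_g(J) and ρ
end
```

The loop never looks at the sets $Z_g$. The ball that it examines is contained in $B(u,b_g(u))$, and this will bound the running time. The labels $a(v)$ need not be exact distances to the chosen vertices, and $\kappa$ may rise when the reserve changes.

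**Lemma 5.** *For any reserves, valid or not, the algorithm outputs at most $k$ vertices and a number $\rho\le 2R$. If the reserve used in the output is valid, then the output set has radius at most $\rho$.*

**Proof.** The output set has at most $J+g(J)\le k$ vertices.

Let $S$ be the set of vertices $s[i]$ chosen so far. We claim that the following statements hold before the loop and after each completed pass.

1. $d(v,S)\le a(v)$ for all $v$.
2. $d(v,S)\ge\min\{a(v),\rho\}$ for all $v$.
3. The vertices $s[i]$ are distinct and form a $\rho$-separated set.

They hold initially, and lowering $\rho$ preserves all three. Consider a pass that adds $u$ to $S$. At that moment $a(u)\ge\kappa\ge\rho>0$. Statement 2 gives $d(u,S)\ge\rho$, so statement 3 is preserved.

A label changes only by being set to $d(u,v)$, so statement 1 is preserved.

For statement 2, write $a$ and $a'$ for the labels before and after the update. We have
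$$d(v,S\cup\{u\})\ge\min\{a(v),\,\rho,\,d(u,v)\}.$$
If $v\in B(u,\kappa)$, the right side equals $\min\{a'(v),\rho\}$ by the update rule. Otherwise $d(u,v)\ge\kappa\ge\rho$ and $a'(v)=a(v)$, so it again equals $\min\{a'(v),\rho\}$. This proves the claim.

If the loop is left early, then $\rho=0\le2R$. Otherwise it ends with a $\rho$-separated set of $k+1$ vertices, and Lemma 1 gives $\rho\le 2R$.

Finally, in pass $J$ the largest key was equal to the final value of $\rho$. Suppose that the reserve of that pass is valid. By statement 1, with the labels as they stood at the start of the pass, every vertex $v$ satisfies
$$d\bigl(v,\{s[1],\dots,s[J]\}\cup Z_{g(J)}\bigr)\le\min\{a(v),b_{g(J)}(v)\}\le\rho. \qquad ∎$$

When the lists are arrays, a single entry of the list of $v$ gives a bound on the distance from $v$ to a random set. That distance never has to be computed.

**Theorem 1.** *Suppose that the sorted adjacency lists are given as arrays. In $O(n\log n\log^2k)$ time, reading $O(n\log n\log k)$ entries, one can compute*

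(a) *deterministically, a number $\rho$ with $R\le\rho\le2R$; and*

(b) *a set of at most $k$ vertices which, with probability at least $1-n^{-2}$, has radius at most $\rho$, and hence at most $2R$.*

**Proof.** For $g\ge1$ put
$$\Gamma_g=\lceil 3n(\ln n)/g\rceil .$$
If $\Gamma_g>n$, use the empty reserve. Otherwise let $b_g(v)$ be the distance in entry $\Gamma_g$ of the list of $v$, and let $Z_g$ consist of $g$ independent uniform samples from $V$. In both cases
$$|B(v,b_g(v))|<\Gamma_g\quad\text{for all }v. \tag{1}$$

The functions $b_g$ do not depend on the samples, and so neither do $\rho$ and $J$. We may therefore run the loop first and then draw $Z_{g(J)}$ alone. An empty reserve is always valid. For a nonempty one, apply Lemma 2 with unit masses to the first $\Gamma_{g(J)}$ entries of each list. It shows that the reserve is valid with probability at least $1-n^{-2}$.

Lemma 5 now gives (b), and also $\rho\le2R$. Since the probability in (b) is positive, some set of at most $k$ vertices has radius at most $\rho$. Thus $R\le\rho$, which proves (a).

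It remains to bound the work. Keep the keys in the structure of Lemma 4. Whenever $g$ changes, read at most one entry of each list and rebuild the structure. This costs $O(n\log k)$ in all. The single pass with $g=0$ costs $O(n)$.

In a pass with $g\ge1$, the ball $B(u,\kappa)$ is a prefix of the list of $u$. By (1) it is found by reading at most $q=\min\{n,\Gamma_g\}$ entries. Since $n/q\le g$, the keys are updated in $O(\Gamma_g\log 2g)$ time. At most $g$ passes use this value of $g$. Together they read at most $g\Gamma_g=O(n\log n)$ entries and take $O(n\log n\log2g)$ time. Summing over the $O(\log k)$ values of $g$ gives the stated bounds. ∎

With the reserves of Lemma 3, neither arrays nor random choices are needed.

**Theorem 2.** *Suppose that the sorted adjacency lists are given, and can only be read from the front. A 2-approximate set can be found deterministically in $O(n^{3/2})$ time.*

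**Proof.** We may assume $n\ge64$, since smaller instances can use empty reserves throughout. Use the reserve of Lemma 3 when $g\ge\sqrt n$, and the empty reserve otherwise. All these reserves are valid, so the output is 2-approximate by Lemma 5.

The nonzero values of $g$ are powers of two, so the reserves are built in $O(n^{3/2}+n\log^2n)=O(n^{3/2})$ time. Rebuilding the tournament tree when $g$ changes costs $O(n\log k)$ in all.

A pass with $g(j)<\sqrt n$ has $k-j<2\sqrt n$. There are thus $O(\sqrt n)$ such passes, and each takes $O(n)$ time by Lemma 4.

Now fix $g\ge\sqrt n$. The passes with this value add at most $g$ vertices $u$, all distinct. By Lemma 3 and the Cauchy–Schwarz inequality, their balls $B(u,b_g(u))$ have total size
$$O\bigl(\sqrt{g\cdot n^3/g^2}\bigr)=O(n^{5/4}).$$
Each vertex of such a ball costs $O(\log n)$ time. Over all values of $g$, these passes take $O(n^{5/4}\log^2n)=O(n^{3/2})$ time. ∎

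## 4. Sparse graphs

In this section the input is a connected undirected graph with $n$ vertices, $m$ edges and nonnegative edge lengths. The distance $d(u,v)$ is the length of a shortest path. No sorted lists are given. Lemma 5 applies unchanged, and balls are found by Dijkstra's algorithm.

**Theorem 3.** *For the shortest-path metric of a connected undirected graph with nonnegative lengths, there is a randomized algorithm that always outputs a 2-approximate set and runs in expected time $O((m+n\log n)\log n\log k)$. Its only operations on lengths are additions and comparisons.*

**Proof.** Give vertex $v$ the mass $\deg(v)+\lceil\log_2n\rceil$. The total mass is $M=O(m+n\log n)$.

With Fibonacci heaps [FT], Dijkstra's algorithm spends amortized time $O(1)$ on each edge it scans and $O(\log n)$ on each vertex it extracts. If we start it at $u$ and discard all tentative distances that are at least $\kappa$, only vertices of $B(u,\kappa)$ enter the heap. So this ball, with its distances from $u$, is found in time proportional to its mass. Updating the keys costs $O(\log n)$ per vertex of the ball, which is within the same bound.

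For each value $g\ge1$, let $Z_g$ consist of $g$ independent samples drawn with probability proportional to mass, and set $b_g(v)=d(v,Z_g)$. This reserve is always valid, so the output is always 2-approximate. The sampling, one shortest-path computation from $Z_g$, and the rebuilding of the tournament tree take $O(M)$ time.

Fix $g\ge1$ and put $\lambda=3M(\ln n)/g$. We claim that with probability at least $1-n^{-2}$, every ball $B(v,b_g(v))$ has mass at most $\lambda$. This is clear if $\lambda\ge M$. Otherwise, for each $v$, order the vertices by distance from $v$, and let $P_v$ be the shortest prefix of mass at least $\lambda$. By Lemma 2, with probability at least $1-n^{-2}$ the set $Z_g$ meets every $P_v$. In that event $B(v,b_g(v))$ lies in $P_v$ and omits its last vertex, so its mass is less than $\lambda$. This proves the claim.

The claim concerns all vertices at once, so it applies to whichever vertices the algorithm selects. When it holds, the at most $g$ passes with this value of $g$ take $O(g\lambda)=O(M\log n)$ time. When it fails they take $O(nM)$ time, which adds only $O(M/n)$ to the expectation. The initialization and the pass with $g=0$ take $O(M)$ time. Summing over the $O(\log k)$ values of $g$ completes the proof. ∎

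## 5. A lower bound

We return to sorted arrays, and show that only logarithmic factors can be removed from the time in Theorem 1(b). A *probe* reads either one entry of one list, or the weight $d(u,v)$ of one pair.

**Theorem 4.** *Let $\delta\ge1$ and $3\le k\le n/5$. For every randomized algorithm that makes at most $n/20$ probes, there is an instance on which it outputs a $\delta$-approximate set with probability less than $1/2$.*

**Proof.** Single out a vertex $x$, and divide the other vertices as evenly as possible into $k-1$ groups. Distinct vertices of the same group are at distance 1. All other pairs of distinct vertices are at distance $\delta+1$. The triangle inequality holds and $R=1$, so every $\delta$-approximate set contains $x$.

A group has at most $n/2$ vertices. The list of any $v\ne x$ therefore ends with a block of at least $n/2$ entries at distance $\delta+1$, and $x$ is in this block. Order the tied entries of each list uniformly at random. Give the vertices the names $1,\dots,n$ by a uniformly random bijection. Make all these choices independently. By averaging, it suffices to bound the success probability of a deterministic algorithm on this random instance.

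Say that a vertex has been *seen* once its name has occurred in a probe or in an answer. We help the algorithm by telling it which vertex of the construction bears each name that it has seen. At most $n/10$ vertices are ever seen. Condition on any history in which $x$ has not been seen. Then the name of $x$ is uniform among the unseen names. In the list of any seen vertex, the position of $x$ is uniform among the unread positions of the last block.

Consequently, a new name used in a probe is that of $x$ with probability at most $1/(0.9n)$. An entry read from the list of a vertex other than $x$ holds $x$ with probability at most $1/(n/2-n/20)=1/(0.45n)$. A probe either uses two names, or uses one name and reads one entry. So it reveals $x$ with probability at most
$$\frac1{0.9n}+\frac1{0.45n}=\frac{10}{3n}.$$
The probability that $x$ is ever seen is thus at most $1/6$. If $x$ is not seen, it is among the output names with probability at most $k/(0.9n)\le2/9$. The success probability is at most $1/6+2/9<1/2$. ∎

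## 6. Summary

Given sorted adjacency arrays, the ratio 2 of Hochbaum and Shmoys can be attained with high probability in time nearly linear in the number of vertices. The solution and the lower bound come from different moments of the computation. The solution may contain many reserve centers, while the separated set that bounds $R$ from below is completed only after the reserves have been withdrawn.

Two gaps remain. Theorems 1 and 4 differ by a factor of $\log n\log^2k$. Also, for sorted arrays, the optimal radius can be estimated within a factor of 2 deterministically in near-linear time, but our deterministic bound for producing the centers is $O(n^{3/2})$. We do not know whether this difference is necessary.
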